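# A Short Proof of Asymptotic Normality for Generalized Linear Models with Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased estimators provide confidence intervals in high-dimensional regression, but they can fail when unmeasured confounders drive both the covariates and the response. Ouyang, Tan and Xu (2023) proposed adjusting a generalized linear model by maximum likelihood factor scores, and their main theorem asserts that the resulting debiased estimator is asymptotically normal. This paper gives a short, self-contained proof for the same estimator under the same scaling condition. The proof needs no uniform rate for the scores and no rate for the estimated loadings or noise variances. We also show that the eigenvalue condition in the original statement is incompatible with the factor model, and we work under a weaker condition that can be satisfied.

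**Keywords:** Debiased lasso; Factor analysis; Generalized linear model; Unmeasured confounder.

## 1. Introduction

Inference on one coefficient of a sparse regression is commonly carried out by correcting the bias of the lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Ning and Liu, 2017). The correction presumes that all confounders are observed. When a few hidden variables affect many covariates, their influence can instead be learned from the covariates themselves. Guo et al. (2022) and Fan et al. (2024) developed this idea for linear models.

Ouyang, Tan and Xu (2023), henceforth OTX, treated generalized linear models. They estimate the confounders by factor analysis, add the estimates to the design, and debias. Their proof of asymptotic normality passes through a uniform convergence rate for the estimated confounders, a consistency theorem and five lemmas. It imports the rates of Bai and Li (2016) for factor analysis and the restricted strong convexity of Loh and Wainwright (2015).

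We give a shorter proof that uses none of these results. It rests on three observations.

1. The error in the estimated confounders is a weighted average of the factor noise, with weights of order $1/p$. The noise is a linear function of the covariates and confounders, so the equations defining the decorrelated score reduce the resulting bias to $O(1/p)$. For the remaining fluctuation, mere consistency of the weights suffices.
2. Maximum likelihood factor analysis is a weighted principal component analysis. Consistency of the weights therefore follows from eigenvalue interlacing and the eigenvector equation.
3. One deterministic inequality handles both lasso problems, and one Taylor expansion then gives the limit law.

The original statement also needs a repair. It bounds the smallest eigenvalue of the Fisher information away from zero, but the factor model forces this eigenvalue to be $O(1/p)$. Read literally, the theorem is vacuously true. We make no use of this: we prove its conclusion under a weaker condition and exhibit models that satisfy it.

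Section 2 describes the model and related work, and Section 3 recalls the estimator. Section 4 states the results. Section 5 gives two examples marking their limits, and Section 6 concludes. The proofs are in the appendices.

## 2. Generalized Linear Models with Hidden Confounding

We first fix the model and notation, and then identify the earlier work on which the proof draws.

### 2.1 Problem Setup

For $i=1,\dots,n$ we observe a response $y_i$ and covariates $X_i=(D_i,Q_i^\top)^\top\in\mathbb R^p$. The confounders $U_i\in\mathbb R^K$ are hidden, and $K$ is fixed and known. Put $M_i=(Q_i^\top,U_i^\top)^\top$ and $Z_i=(D_i,M_i^\top)^\top$. The model is

$$
f(y_i\mid Z_i)=\exp\{y_it_i-b(t_i)+c(y_i)\},\qquad t_i=Z_i^\top\eta^*,\qquad X_i=W^\top U_i+E_i. \tag{1}
$$

Here $\eta=(\theta,v,\beta)$ collects the coefficients of $(D,Q,U)$, and the target is $\theta^*$. We write $\gamma=(\theta,v)$ and $\zeta=(v,\beta)$. The function $b$ is the cumulant function of a fixed nondegenerate exponential family. It is convex, and it is smooth with $b''>0$ in the interior of $\{b<\infty\}$.

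The observations need not be identically distributed, so we write $\bar{\mathbb E}[f]=n^{-1}\sum_i\mathbb Ef_i$. Let $\Omega_i=\mathbb E[E_iE_i^\top]$, and let $\Sigma_e=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$ be the diagonal part of $\bar\Omega=n^{-1}\sum_i\Omega_i$. Define

$$
\varepsilon_i=y_i-b'(t_i),\quad h_i=b''(t_i),\quad I^*=\bar{\mathbb E}[hZZ^\top],\quad w^*=(I^*_{\zeta\zeta})^{-1}I^*_{\zeta\theta},\quad \xi_i=D_i-M_i^\top w^*.
$$

Split $w=(w_q,w_u)$ according to $(Q,U)$. With $J=I^*_{\theta\mid\zeta}$ denoting the partial information, the definition of $w^*$ gives

$$
\bar{\mathbb E}[h\xi M]=0,\qquad \bar{\mathbb E}[h\xi D]=\bar{\mathbb E}[h\xi^2]=J. \tag{2}
$$

Outside $\bar{\mathbb E}$, a symbol without its index $i$ denotes the vector or matrix with $n$ rows. A subscript $c$ means that column means have been subtracted, and $\bar U=n^{-1}\sum_iU_i$. Products and functions of vectors are taken entrywise. We write $\langle f,g\rangle=n^{-1}\sum_if_ig_i$ and $\|f\|_n^2=\langle f,f\rangle$. The unmarked norm is the Euclidean or spectral norm.

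### 2.2 Related Arguments in Existing Literature

The closest work is OTX, whose argument follows Ning and Liu (2017). Our use of the optimality conditions of the second lasso comes from van de Geer et al. (2014). The basic inequality, the compatibility condition and the localization by convexity are standard (Bühlmann and van de Geer, 2011, Chapter 6). The bias cancellation is an instance of Neyman orthogonality (Chernozhukov et al., 2018).

For linear regression, Bai and Ng (2006) showed that factor estimation is negligible when $\sqrt n/p\to0$, and Hansen and Liao (2019) allowed many controls. Fan and Liao (2022) analyze factor estimates as weighted averages, with weights independent of the noise. We adopt their viewpoint, although our weights depend on the data.

The profile form of the factor likelihood is classical (Lawley and Maxwell, 1971; Dai et al., 2020). Average consistency of the estimated variances is due to Bai and Li (2012, 2016), and we reprove it. Bai and Ng (2020) simplified the theory of principal components using the eigenvector equation and the spectral norm of the noise. Barigozzi (2023) established an asymptotic equivalence between the principal component and likelihood estimators.

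Later work on confounded generalized linear models includes Du et al. (2023), Lee and Ning (2025) and Ouyang et al. (2026). These papers concern multivariate responses and different estimators. We know of no other proof of the theorem of OTX.

## 3. Estimation Method

We recall the procedure of OTX.

*Estimation of the Unmeasured Confounders:* Let $S_x=X_c^\top X_c/n$. Let $\mathcal D$ be the set of diagonal matrices with diagonal entries in $[C^{-2},C^2]$, for a large constant $C$. The pair $(\hat W,\hat\Sigma)$ minimizes

$$
\log|L^\top L+\Sigma|+\operatorname{tr}\{S_x(L^\top L+\Sigma)^{-1}\} \tag{3}
$$

over $L\in\mathbb R^{K\times p}$ and $\Sigma\in\mathcal D$. It is rotated so that $\hat W\hat\Sigma^{-1}\hat W^\top$ is diagonal with decreasing entries. The scores are

$$
\hat U=X_c\hat\Sigma^{-1}\hat W^\top(\hat W\hat\Sigma^{-1}\hat W^\top)^{-1}.
$$

*Initial $\ell_1$-Penalized Estimator:* With $\dot Z=(X,\hat U)=(D,\dot M)$, let

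$$
\hat\eta\in\operatorname*{argmin}_\eta\ \langle b(\dot Z\eta),1\rangle-\langle y,\dot Z\eta\rangle+\lambda\|\gamma\|_1,\qquad \hat t=\dot Z\hat\eta,\qquad \hat h=b''(\hat t). \tag{4}
$$

*A Debiased Estimator:* Let

$$
\hat w\in\operatorname*{argmin}_w\ \tfrac12\langle\hat h,(D-\dot Mw)^2\rangle+\lambda'\|w\|_1,\qquad \hat\xi=D-\dot M\hat w, \tag{5}
$$

and set

$$
\hat J=\langle\hat h\hat\xi,D\rangle,\qquad \tilde\theta=\hat\theta+\langle y-b'(\hat t),\hat\xi\rangle/\hat J. \tag{6}
$$

The score in (6) is evaluated at $\hat\eta$, as in Appendix E of OTX.

## 4. Theoretical Results

All limits are taken as $n,p\to\infty$. Let $s_\eta$ and $s_w$ be the numbers of nonzero entries of $\eta^*$ and $w^*$, counted as at least one, and put

$$
s=s_\eta\vee s_w,\qquad r=\sqrt{\frac{\log p}{n}}+\sqrt{\frac{\log n}{p}},\qquad A_0=\Sigma_e^{-1}W^\top(W\Sigma_e^{-1}W^\top)^{-1}.
$$

For random quantities, $x\lesssim x'$ means that $x\le C'x'$ with probability tending to one, for some constant $C'$.

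**Assumption 1.**

(a) The triples $(U_i,E_i,y_i)$ are independent. Each $E_i$ has mean zero and is independent of $U_i$. Moreover, $\bar{\mathbb E}[U]=0$ and $\bar{\mathbb E}[UU^\top]=I_K$. Nonrandom $U_i$ are allowed.

(b) $\|\Omega_i\|\le C$ for all $i$.

(c) The columns of $W$ satisfy $\|W_j\|\le C$. Also, $\Sigma_e\in\mathcal D$ and $\lambda_{\min}(p^{-1}W\Sigma_e^{-1}W^\top)\ge 1/C$.

Let $S_\eta$ and $S_w$ be the supports of $\eta^*$ and $(0,w^*)$ in $\{1,\dots,p+K\}$, each enlarged by the $K$ confounder coordinates.

**Assumption 2.**

(a) $I^*$ is nonsingular. For some constant $\kappa>0$ we have $J\ge\kappa$ and, for $S\in\{S_\eta,S_w\}$,

$$
|S|\,\delta^\top I^*\delta\ge\kappa\|\delta\|_1^2\quad\text{whenever}\quad\|\delta_{S^c}\|_1\le3\sqrt K\|\delta_S\|_1.
$$

(b) $\|Z_i\|_\infty$, $\|\beta^*\|_\infty$ and $|Q_i^\top w_q^*|$ are at most $C$.

(c) The sub-exponential norms of the $\varepsilon_i$ are at most $C$.

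(d) All $t_i$ lie in a fixed compact interval in the interior of $\{b<\infty\}$.

(e) Either $b$ is finite on $\mathbb R$, or $\max_i\|A_0^\top E_i\|=o_p(1)$.

Assumption 2(a) follows from the condition $\lambda_{\min}(I^*)\ge\kappa$ of OTX by the Cauchy–Schwarz inequality, with a different constant. Appendix B shows that their condition cannot hold and that ours can.

The other conditions follow from those listed by OTX, except for two that their proof uses without listing. The first is independence over $i$, used in their applications of the Bernstein and Berry–Esseen inequalities. The second is Assumption 2(e), which their Appendix F obtains by treating the coordinates of $E_i$ as independent.

Assumption 2(e) is automatic for logistic, Poisson and linear regression. In any family it holds if $n/p\to0$, by Chebyshev's inequality. It also holds if $E_i$ has independent coordinates and $r\to0$, by Hoeffding's inequality. Example 2 shows that it cannot be dropped.

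Our first result contains everything we need about factor analysis.

**Proposition 1.** *Suppose that Assumptions 1 and 2(b) hold and $r\to0$. With probability tending to one there are matrices $H\in\mathbb R^{K\times K}$ and $A\in\mathbb R^{p\times K}$, not depending on $y$, such that*

$$
\hat UH^{-1}=X_cA=U_c+E_cA.
$$

*Writing $A_j$ for the rows of $A$, we have*

$$
H^\top H\to_pI_K,\qquad \max_j\|A_j\|\lesssim p^{-1},\qquad \|E_cA\|\lesssim\sqrt n\,r,\qquad \|A-A_0\|=o_p(p^{-1/2}).
$$

In both theorems we take $\lambda\asymp\lambda'\asymp r$ with sufficiently large constants, as the proof in OTX also requires.

**Theorem 1 (Estimation consistency).** *Under Assumptions 1–2, if $sr\to0$, then*

$$
\begin{aligned}
\|\hat\gamma-\gamma^*\|_1+\|H\hat\beta-\beta^*\|_1&\lesssim s_\eta r, &\qquad \|\hat t-t\|_n^2&\lesssim s_\eta r^2,\\
\|\hat w_q-w_q^*\|_1+\|H\hat w_u-w_u^*\|_1&\lesssim sr, &\qquad \|\hat\xi-\xi\|_n^2&\lesssim sr^2.
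\end{aligned}
$$

**Theorem 2 (Asymptotic normality).** *Under Assumptions 1–2, suppose that*

$$
(s_w\vee s_\eta)\left(\frac{\log p}{\sqrt n}+\frac{\sqrt n\log n}{p}\right)\to0. \tag{7}
$$

*Let $m=\bar{\mathbb E}[h\xi]$. Then $\hat J-J=o_p(1)$ and*

$$
J(\tilde\theta-\theta^*)=\langle\varepsilon,\xi\rangle+m\,\bar U^\top\beta^*+o_p(n^{-1/2}). \tag{8}
$$

*In particular, if $\bar U=0$, as OTX assume, or if $m=0$, then*

$$
\sqrt{nJ}\,(\tilde\theta-\theta^*)\to_dN(0,1).
$$

**Remark 1.** OTX normalize the confounders to have sample mean zero and sample covariance $I_K$. Assumption 1 covers fixed confounders with this normalization, and Remark 2 in Appendix D covers random confounders standardized in the sample. Their further condition that $W\Sigma_e^{-1}W^\top$ be diagonal with distinct entries is not needed.

## 5. Examples

The examples below play no part in the proofs. In both, $K=1$, every loading equals $1/4$, $v^*=0$ and $\beta^*=-\theta^*/4$. Hence $t_i=\theta^*E_{i1}$. The variable $E_{i1}$ is independent of $M_i$, so (2) holds with $w^*=(0,1/4)$ and $\xi_i=E_{i1}$. Assumption 2(a) holds by Proposition 2 in Appendix B. We take $p=\lfloor n^{3/4}\rfloor$, which satisfies (7).

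**Example 1 (Centering is a real restriction).** Let all $U_i$ and $E_{ij}$ be independent uniform signs, and let the response be Poisson. Then $J=\cosh\theta^*$ and $m=\sinh\theta^*$. The two leading terms in (8) are uncorrelated, so

$$
\sqrt{nJ}\,(\tilde\theta-\theta^*)\to_dN\!\left(0,\ 1+\frac{(\theta^*\sinh\theta^*)^2}{16\cosh\theta^*}\right).
$$

The excess variance arises because $\hat U$ is centered and the model has no intercept.

**Example 2 (Assumption 2(e) is needed).** Let $n$ be even, $U_i=(-1)^i$ and $\theta^*=100$. Let $200E_{i1}$ be a uniform sign. With probability $1-1/p$, let $4E_{i2},\dots,4E_{ip}$ be independent uniform signs; otherwise let them all equal a single uniform sign. Let $y_i$ be exponential with rate $1-t_i$, so that $b(t)=-\log(1-t)$ for $t<1$. Every assumption other than 2(e) holds. We show that $\tilde\theta$ is inconsistent when $\lambda=\lambda'\asymp r$. The following bounds hold with probability tending to one.

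Since $\|A_0\|_1=4$, Proposition 1 gives $\|\hat U\|_\infty\le5$ and $\|\hat U\|_n\to_p1$. Comparing (4) with its value at zero and using $b(t)-yt\ge1-y+\log y$ gives $\|\hat\gamma\|_1=O_p(1/\lambda)$. As $\hat U$ is centered, the constraints $\hat t_i<1$ give $|\hat\beta|\langle|\hat U|,1\rangle\le2+\|\hat\gamma\|_1$. Thus $\|\hat\eta\|_1=O_p(n^{3/8})$.

Because $n/p\to\infty$, some observation has $U_i=1$ and $Q_i=0$. For it, $D_i\ge1/5$ and $\hat U_i=H(A_1D_i-A^\top\bar X)=O_p(n^{-1/2})$. The constraint $\hat t_i<1$ now forces $\hat\theta\le5+o_p(1)$.

The optimality conditions of (4) and (5) yield

$$
|\tilde\theta-\hat\theta|\le\frac{\lambda(1+\|\hat w\|_1)}{\langle\hat h,\hat\xi^2\rangle+\lambda\|\hat w\|_1}.
$$

If $\|\hat w\|_1\ge1/50$, the ratio is at most $51$. Otherwise every $|\hat\xi_i|$ is at least $1/10$. Jensen's inequality gives $\langle\hat h,1\rangle\ge b''(\hat\gamma^\top\bar X)=1+o_p(1)$, so in that case the ratio is $o_p(1)$. Hence $\tilde\theta\le57$, whereas $\theta^*=100$.

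## 6. Discussion

Factor analysis enters the argument only through Proposition 1. The theorems therefore hold for any scores with the properties listed there.

Two questions lie outside this paper. When the loadings are large, Assumption 2(a) can fail unless the covariates are rescaled as in Appendix B, and we make no claim about the unscaled procedure in that case. We also do not treat unbounded sub-Gaussian designs, which OTX mention in a remark on the linear model.

## Appendix A. Preliminaries

The assumptions imply that $|E_{ij}|\lesssim1$, that the singular values of $W$ are of order $\sqrt p$, and that the rows of $A_0$ are $O(1/p)$. Besides Bernstein's inequality, Weyl's inequalities and Lyapunov's central limit theorem, we use two general facts.

**Matrix Chernoff inequality** (Tropp, 2012, Theorem 1.1). Let $Y_i$ be independent positive semidefinite $p\times p$ matrices with $\|Y_i\|\le\rho$. If $x\ge e^2\|\sum_i\mathbb EY_i\|$, then $P(\|\sum_iY_i\|\ge x)\le pe^{-x/\rho}$.

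Taking $Y_i=E_iE_i^\top$ and $\rho\asymp p$ gives

$$
\|E_c\|^2\le\|E\|^2\lesssim n+p\log p\lesssim np\,r^2. \tag{A1}
$$

**Profile likelihood** (Lawley and Maxwell, 1971, Chapter 4; Dai et al., 2020, Lemma 1). Fix $\Sigma$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma^{-1/2}S_x\Sigma^{-1/2}$. If $\mu_K>1$, the minimum of (3) over $L$ is

$$
F(\Sigma)=\log|\Sigma|+\sum_{k\le K}(1+\log\mu_k)+\sum_{k>K}\mu_k. \tag{A2}
$$

With the rotation of Section 3, the minimizers are $L^\top=\Sigma^{1/2}V(\Lambda-I_K)^{1/2}$. Here $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_K)$, and the columns of $V$ are corresponding orthonormal eigenvectors.

**Change of coordinates.** In Appendices C, D and F we replace $\hat U$ by $\hat UH^{-1}$ in $\dot Z$ and $\dot M$, and replace $(\hat\beta,\hat w_u)$ by $(H\hat\beta,H\hat w_u)$. This leaves $\hat t$, $\hat\xi$, $\hat J$ and $\tilde\theta$ unchanged. The two penalties become

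$$
\mathcal P(\eta)=\|\gamma\|_1\qquad\text{and}\qquad \mathcal P(w)=\|w_q\|_1+\|H^{-1}w_u\|_1.
$$

We identify $w$ with $(0,w)$. On the event $\|H^{-1}\|\le2$, for $(x^*,S)=(\eta^*,S_\eta)$ or $(w^*,S_w)$, the triangle inequality gives

$$
\mathcal P(x^*)-\mathcal P(x^*+\delta)\le2\sqrt K\|\delta_S\|_1-\|\delta_{S^c}\|_1. \tag{A3}
$$

Finally, put

$$
\Delta=\hat UH^{-1}-U=E_cA-1\bar U^\top,\qquad d=\dot Z\eta^*-t=\Delta\beta^*,\qquad \dot\xi=D-\dot Mw^*=\xi-\Delta w_u^*.
$$

## Appendix B. Discussion on the Eigenvalue Condition

This appendix explains Assumption 2(a). The proofs of the two theorems do not depend on it.

**Proposition 2.** *(i) If Assumptions 1(b), 1(c) and 2(d) hold, then $\lambda_{\min}(I^*)=O(1/p)$.*

*(ii) Suppose that Assumptions 1 and 2(d) hold, that $\lambda_{\min}(\bar\Omega)$ is bounded away from zero, and that $\max_j\|W_j\|_1\le1/(4\sqrt K)$. Then Assumption 2(a) holds.*

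*Proof.* (i) Take a unit vector $u\in\mathbb R^K$ and set $\delta=(A_0u,-u)$. Since $WA_0=I_K$, we have $\delta^\top Z_i=(A_0u)^\top E_i$. Thus $\delta^\top I^*\delta\lesssim\|A_0\|^2\lesssim1/p$, while $\|\delta\|\ge1$.

(ii) Write $\delta=(\delta_x,\delta_u)$ and $z=W\delta_x+\delta_u$. The $h_i$ are bounded below, so

$$
\delta^\top I^*\delta\gtrsim\bar{\mathbb E}[(\delta^\top Z)^2]=\delta_x^\top\bar\Omega\delta_x+\|z\|^2. \tag{A4}
$$

Hence $I^*$ is nonsingular, and the choice $\delta=(1,-w^*)$ gives $J\gtrsim1$. On the cone in Assumption 2(a),

$$
\|\delta_x\|_1\le4\sqrt{K|S|}\,\|\delta_x\|+3\sqrt K\|\delta_u\|_1,\qquad \|\delta_u\|_1\le\|z\|_1+\frac{\|\delta_x\|_1}{4\sqrt K}.
$$

Together these give $\|\delta\|_1\lesssim\sqrt{|S|}\,\|\delta_x\|+\|z\|$, and (A4) finishes the proof. ∎

The bound on the loadings in (ii) can always be met by a change of units. Multiplying $X$ by a small constant, and rescaling $\mathcal D$ accordingly, shrinks $W$ while preserving $\hat U$ and both sparsity patterns.

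## Appendix C. Proof of Theorem 1

We use two lemmas, proved in Appendix F under the hypotheses of Theorem 1.

**Lemma 1 (The estimated design).** *The following hold with probability tending to one, with constants that do not depend on $\lambda$ or $\lambda'$.*

*(i) The entries of $\dot Z$, $\xi$ and $\dot\xi$ are bounded, and $\|d\|_n+\|\dot\xi-\xi\|_n\lesssim r$.*

*(ii) For some $c_1>0$, a fixed compact interval $\mathcal T$ in the interior of $\{b<\infty\}$ contains every $t_i$ and every $\dot Z_i^\top\eta$ with $\|\eta-\eta^*\|_1\le c_1$.*

*(iii) The entries of $n^{-1}\dot Z^\top\varepsilon$, $n^{-1}\dot M^\top(h\xi)$ and $n^{-1}\dot Z^\top\operatorname{diag}(h)\dot Z-I^*$ are uniformly $\lesssim r$ in absolute value.*

On $\mathcal T$, the function $b''$ is Lipschitz and lies between two positive constants.

**Lemma 2 (A lasso inequality).** *Let $S\in\{S_\eta,S_w\}$ and $|S|\lesssim\bar s\le s$. Let $c,C_1,C_2$ be positive constants, and let $4(C_1+1)r\le\nu\lesssim r$. On the event of Lemma 1 and for large $n$, every $\delta$ satisfying*

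$$
c\|\dot Z\delta\|_n^2\le C_1r\|\delta\|_1+\nu\bigl(2\sqrt K\|\delta_S\|_1-\|\delta_{S^c}\|_1\bigr)+C_2\bar sr^2 \tag{A5}
$$

*also satisfies $\|\dot Z\delta\|_n^2+r\|\delta\|_1\lesssim\bar sr^2$.*

### C.1 Estimation Consistency of $\hat\eta$

Let $\mathcal K$ be the set of $\delta$ for which the objective in (4) is no larger at $\eta^*+\delta$ than at $\eta^*$. If $\delta\in\mathcal K$ and $\|\delta\|_1\le c_1$, Taylor's theorem on $\mathcal T$ gives

$$
c\|\dot Z\delta\|_n^2\le\langle y-b'(t+d),\dot Z\delta\rangle+\lambda\{\mathcal P(\eta^*)-\mathcal P(\eta^*+\delta)\}.
$$

We have $\|y-b'(t+d)-\varepsilon\|_n\lesssim\|d\|_n\lesssim r$. By Lemma 1, the inner product is therefore at most $C_1r\|\delta\|_1$. Now (A3) and Lemma 2 give

$$
\|\dot Z\delta\|_n^2+r\|\delta\|_1\lesssim s_\eta r^2.
$$

In particular, $\|\delta\|_1<c_1$ for large $n$. The convex set $\mathcal K$ contains $0$ and misses the sphere $\|\delta\|_1=c_1$, so it lies inside that sphere. The bound thus applies to $\delta=\hat\eta-\eta^*$. Since $\hat t-t=\dot Z\delta+d$, the first line of the theorem follows.

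### C.2 Estimation Consistency of $\hat w$

Let $\delta=\hat w-w^*$. All $\hat t_i$ lie in $\mathcal T$, so comparing the objective in (5) at $\hat w$ and $w^*$ gives

$$
2c\|\dot M\delta\|_n^2\le\langle\hat h\dot\xi,\dot M\delta\rangle+\lambda'\{\mathcal P(w^*)-\mathcal P(\hat w)\}
$$

for some constant $c>0$. By C.1 and Lemma 1(i), $\|\hat h\dot\xi-h\xi\|_n^2\lesssim sr^2$. Lemma 1(iii) and the Cauchy–Schwarz inequality then give

$$
\langle\hat h\dot\xi,\dot M\delta\rangle\le C_1r\|\delta\|_1+c\|\dot M\delta\|_n^2+C_2sr^2.
$$

By (A3) and Lemma 2, $\|\dot M\delta\|_n^2+r\|\delta\|_1\lesssim sr^2$. Since $\hat\xi=\dot\xi-\dot M\delta$, the second line follows. ∎

## Appendix D. Proof of Theorem 2

Condition (7) is equivalent to $sr^2=o(n^{-1/2})$. It implies $\sqrt n/p\to0$. It also implies $sr\to0$, because $\sqrt n\,r\to\infty$.

The next lemma controls the first-order effect of estimating the confounders. Appendix G.4 of OTX bounds the corresponding term only by $O_p\{n^{-1/2}+(\log n/p)^{1/2}\}$, which does not make it negligible at the scale $n^{-1/2}$.

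**Lemma 3 (Orthogonality).** *Under the hypotheses of Theorem 2,*

$$
\langle h\xi,d\rangle=-m\,\bar U^\top\beta^*+o_p(n^{-1/2}).
$$

Theorem 1 and Lemma 1 give

$$
\|\hat\xi\|_\infty\lesssim1,\qquad \|\hat t-t\|_n+\|\hat h\hat\xi-h\xi\|_n\lesssim\sqrt s\,r. \tag{A6}
$$

Expand $b'$ around the fitted values:

$$
y-b'(\hat t)=\varepsilon-\hat h(\hat t-t)+O\{(\hat t-t)^2\},\qquad \hat t-t=D(\hat\theta-\theta^*)+\dot M(\hat\zeta-\zeta^*)+d.
$$

When this is inserted in (6), the terms in $\hat\theta-\theta^*$ cancel exactly. By (A6),

$$
\hat J(\tilde\theta-\theta^*)=\langle\varepsilon,\hat\xi\rangle-\langle\hat h\hat\xi,\dot M(\hat\zeta-\zeta^*)\rangle-\langle\hat h\hat\xi,d\rangle+O_p(sr^2). \tag{A7}
$$

*First term.* Write $\hat\xi=\xi+(\dot\xi-\xi)-\dot M(\hat w-w^*)$. The vector $\dot\xi-\xi$ is a function of $Z$. Given $Z$, the variable $\langle\varepsilon,\dot\xi-\xi\rangle$ therefore has mean zero and variance $\lesssim r^2/n$. Also, $|\langle\varepsilon,\dot M(\hat w-w^*)\rangle|\lesssim r\|\hat w-w^*\|_1\lesssim sr^2$. Hence $\langle\varepsilon,\hat\xi\rangle=\langle\varepsilon,\xi\rangle+o_p(n^{-1/2})$.

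*Second term.* The optimality conditions of (5) give $|\langle\hat h\hat\xi,\dot Mx\rangle|\le\lambda'\mathcal P(x)\lesssim r\|x\|_1$ for every $x$. This term is therefore $O_p(sr^2)$.

*Third term.* By (A6) and $\|d\|_n\lesssim r$, it differs from $\langle h\xi,d\rangle$ by $O_p(\sqrt s\,r^2)$. Lemma 3 then applies.

Thus the right side of (A7) equals that of (8), and it is $O_p(n^{-1/2})$. By (A6), (2) and Chebyshev's inequality,

$$
\hat J=\langle h\xi,D\rangle+o_p(1)=J+o_p(1).
$$

Since $J\ge\kappa$, this proves (8). The variables $\varepsilon_i\xi_i$ are independent and centered, with bounded third absolute moments and average variance $J$. Lyapunov's theorem gives $\sqrt{n/J}\,\langle\varepsilon,\xi\rangle\to_dN(0,1)$. ∎

**Remark 2 (Confounders standardized in the sample).** Suppose that the assumptions hold for a model with independent confounders $U_i'$, which defines $I^*$, $w^*$ and $J$. Let the data be generated instead from the sample-standardized versions $U_i$, with responses independent given the design. Then $\max_i\|U_i-U_i'\|=O_p(n^{-1/2})$.

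By the identity in (A4), the coefficients of $U_i'$ in $t_i'$ and $\xi_i'$, viewed as functions of $(U_i',E_i)$, are bounded. Hence $Z_{ij}$, $t_i$, $h_i$ and $\xi_i$ differ from their primed versions by $O_p(n^{-1/2})$, uniformly. This changes the design averages in Lemma 1 by $o_p(r)$ and the left side of Lemma 3 by $O_p(n^{-1/2}r)$.

The proof of Proposition 1 needs from $U$ only boundedness and $U_c^\top U_c/n\to_pI_K$. The steps involving $\varepsilon$ apply conditionally on the design, where $\log\mathbb E[e^{u\varepsilon_i}\mid Z]=b(t_i+u)-b(t_i)-ub'(t_i)$ supplies the sub-exponential bound. Both theorems therefore hold in this setting, with $\bar U=0$.

## Appendix E. Proof of Proposition 1

We have $X_c=U_cW+E_c$, and $U_c^\top U_c/n\to_pI_K$ by Chebyshev's inequality. The $K$ nonzero singular values of $U_cW$ are thus of order $\sqrt{np}$. By (A1) and Weyl's inequality, $\mu_1,\dots,\mu_K\asymp p$ uniformly over $\Sigma\in\mathcal D$. In particular, (A2) applies.

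*Step 1: The variances.* Let $\Sigma=\operatorname{diag}(x_1,\dots,x_p)\in\mathcal D$. Let $\mu_1'\ge\mu_2'\ge\cdots$ be the eigenvalues of $n^{-1}\Sigma^{-1/2}E_c^\top E_c\Sigma^{-1/2}$, and extend both eigenvalue sequences by zeros. Since $X_c-E_c$ has rank at most $K$, Weyl's inequalities give

$$
\mu'_{k+2K}\le\mu_{k+K}\le\mu_k'.
$$

Summing over $k$ shows that $\sum_{k>K}\mu_k$ is within $2K\mu_1'\lesssim pr^2$ of $\sum_k\mu_k'=\sum_j\tilde\sigma_j^2/x_j$. Here $\tilde\sigma_j^2$ is the sample variance of the $j$th column of $E$, and $\mathbb E|\tilde\sigma_j^2-\sigma_j^2|\lesssim n^{-1/2}$. Therefore, uniformly over $\mathcal D$,

$$
\frac{F(\Sigma)}p=\frac1p\sum_j\Bigl(\log x_j+\frac{\sigma_j^2}{x_j}\Bigr)+o_p(1).
$$

On $[C^{-2},C^2]$, the $j$th summand exceeds its value at $\sigma_j^2$ by at least a constant times $(x_j-\sigma_j^2)^2$. Since $F(\hat\Sigma)\le F(\Sigma_e)$,

$$
p^{-1}\sum_j(\hat\sigma_j^2-\sigma_j^2)^2=o_p(1). \tag{A8}
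$$

*Step 2: The size of the weights.* Take $V$ and $\Lambda$ at $\Sigma=\hat\Sigma$. The formula for the minimizer gives

$$
\hat U=X_cB,\qquad B=\hat\Sigma^{-1/2}V(\Lambda-I_K)^{-1/2},\qquad n^{-1}\hat U^\top\hat U=\Lambda(\Lambda-I_K)^{-1}\to_pI_K.
$$

The eigenvector equation is $\hat\Sigma^{-1}S_xB=B\Lambda$, that is,

$$
B=n^{-1}\hat\Sigma^{-1}X_c^\top\hat U\Lambda^{-1}. \tag{A9}
$$

Each column of $X_c$ has norm $\lesssim\sqrt n$, so each row of $B$ has norm $\lesssim1/p$. Hence $\|B\|\lesssim p^{-1/2}$, and (A1) gives $\|E_cB\|\lesssim\sqrt n\,r$.

Set $H=WB$, so that $\hat U=U_cH+E_cB$. Both $\hat U^\top\hat U/n$ and $U_c^\top U_c/n$ tend to $I_K$, and $\|E_cB\|=o_p(\sqrt n)$. It follows that $H^\top H\to_pI_K$. The matrix $A=BH^{-1}$ satisfies $WA=I_K$ and every claim except the last.

*Step 3: The limit of the weights.* Substitute $X_c^\top=W^\top U_c^\top+E_c^\top$ in (A9). By (A1),

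$$
A=p^{-1}\hat\Sigma^{-1}W^\top G+O_p(rp^{-1/2}),\qquad G=(p/n)\,U_c^\top\hat U\Lambda^{-1}H^{-1}=O_p(1),
$$

where remainders are measured in the spectral norm. The columns of $W$ are bounded, so (A8) gives $\|(\hat\Sigma^{-1}-\Sigma_e^{-1})W^\top\|=o_p(\sqrt p)$. Thus

$$
A=p^{-1}\Sigma_e^{-1}W^\top G+o_p(p^{-1/2}).
$$

Multiplying by $W$ and using $WA=I_K$ gives $G=(p^{-1}W\Sigma_e^{-1}W^\top)^{-1}+o_p(1)$. Therefore $A=A_0+o_p(p^{-1/2})$. ∎

## Appendix F. Proofs of Lemmas

### F.1 Proof of Lemma 1

The confounder coordinates of (2) read

$$
\bar{\mathbb E}[hUU^\top]\,w_u^*=\bar{\mathbb E}[hU(D-Q^\top w_q^*)].
$$

The right side is bounded, and the matrix on the left is at least a positive constant times $I_K$. So $w_u^*$ is bounded, and hence so is $\xi$. Proposition 1 and $\bar U=O_p(n^{-1/2})=o_p(r)$ show that $\Delta$ has bounded entries and $\|\Delta\|\lesssim\sqrt n\,r$. This proves (i).

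If $b$ is finite on $\mathbb R$, then (ii) follows from the boundedness of $t$, $d$ and the entries of $\dot Z$. Otherwise, Assumption 2(e) gives

$$
\max_i\|A^\top E_i\|\lesssim\max_i\|A_0^\top E_i\|+\sqrt p\,\|A-A_0\|=o_p(1).
$$

Then $\|d\|_\infty=o_p(1)$, and (ii) holds for small $c_1$ by Assumption 2(d).

For (iii), first put $Z$ in place of $\dot Z$. Each of the $O(p^2)$ entries then has mean zero, by (1), (2) and the definition of $I^*$. Each is an average of independent variables with bounded sub-exponential norms. Bernstein's inequality and a union bound make their maximum $\lesssim\sqrt{\log p/n}$. Since $\|\varepsilon\|_n\lesssim1$ and $\|\Delta\|\lesssim\sqrt n\,r$, the Cauchy–Schwarz inequality shows that returning to $\dot Z$ changes each entry by $\lesssim r$. ∎

### F.2 Proof of Lemma 2

Suppose first that $\|\delta_{S^c}\|_1>3\sqrt K\|\delta_S\|_1$. The expression multiplying $\nu$ in (A5) is then at most $-\|\delta\|_1/4$. Hence $c\|\dot Z\delta\|_n^2+r\|\delta\|_1\le C_2\bar sr^2$.

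Otherwise, Assumption 2(a) and Lemma 1(iii) give

$$
\|\delta\|_1^2\lesssim\bar s\,\delta^\top I^*\delta\lesssim\bar s\|\dot Z\delta\|_n^2+\bar sr\|\delta\|_1^2.
$$

As $\bar sr\to0$, we obtain $\|\delta\|_1\lesssim\sqrt{\bar s}\,\|\dot Z\delta\|_n$. Inequality (A5) now yields $\|\dot Z\delta\|_n^2\lesssim\sqrt{\bar s}\,r\|\dot Z\delta\|_n+\bar sr^2$, and both bounds follow. ∎

### F.3 Proof of Lemma 3

Let $a=A\beta^*$ and $a_0=A_0\beta^*$. For a uniformly bounded function $f_i$ of $Z_i$, put

$$
g=n^{-1}\sum_if_iE_i-\bar{\mathbb E}[fE].
$$

Independence and $\|\Omega_i\|\le C$ give $\mathbb E(x^\top g)^2\lesssim\|x\|^2/n$ for every nonrandom $x$. Hence $a_0^\top g=O_p\{(np)^{-1/2}\}$ and $\|g\|=O_p(\sqrt{p/n})$. Proposition 1 gives $\|a-a_0\|=o_p(p^{-1/2})$, so $a^\top g=o_p(n^{-1/2})$. In other words,

$$
\langle f,Ea\rangle=a^\top\bar{\mathbb E}[fE]+o_p(n^{-1/2}). \tag{A10}
$$

For $f=1$, the expectation vanishes. For $f=h\xi$, the relation $E_i=X_i-W^\top U_i$ and (2) give

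$$
\bar{\mathbb E}[h\xi E]=(J,0,\dots,0)^\top.
$$

The leading term in (A10) is then $Ja_1=O_p(1/p)=o_p(n^{-1/2})$. Thus $\langle1,Ea\rangle$ and $\langle h\xi,Ea\rangle$ are both $o_p(n^{-1/2})$. Finally,

$$
\langle h\xi,d\rangle=\langle h\xi,Ea\rangle-\langle h\xi,1\rangle\bigl(\langle1,Ea\rangle+\bar U^\top\beta^*\bigr).
$$

Since $\langle h\xi,1\rangle=m+o_p(1)$ and $\bar U=O_p(n^{-1/2})$, the lemma follows. ∎
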